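\documentclass[twocolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title{Sequence Reconstruction for the Binary Substitution Channel: A Short Proof of the Distance-Sum Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{sequence reconstruction problem} asks when several noisy reads of a codeword determine it. For a binary code of length $n$ and minimum distance $d$, and $m\geq2$ distinct reads with at most $t\geq\lceil d/2\rceil$ substitutions each, Wang, Yaakobi, and Zhang gave the following condition, assuming $n\geq m(t-\lceil d/2\rceil)+d$. The codeword is determined if the sum of the pairwise distances of the reads exceeds the largest such sum for $m$ distinct words common to two radius-$t$ balls whose centers are $2\lceil d/2\rceil$ apart. Their proof evaluates this maximum for every distance between the centers and then compares the values. In this paper, we prove the theorem without evaluating any of them, by overwriting a prefix of each read with an alternating pattern. If repeated words are admitted in the maximum, the length assumption can be replaced by $n\geq2\lceil d/2\rceil$.
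\end{abstract}

\section{Introduction}

Suppose that a decoder holds several noisy reads of one codeword $\x$ of a code $\C$, each possibly too corrupted to be decoded alone. Recovering $\x$ from all of them together is the \emph{sequence reconstruction problem} of Levenshtein~\cite{Lev}. The situation is typical of DNA storage, where sequencing returns many imperfect copies of a stored strand.

Levenshtein determined how many distinct reads always suffice for the substitution channel. Far fewer may be enough when the reads lie far apart. Wang, Yaakobi, and Zhang~\cite{WYZ} (see also the conference version~\cite{WYZconf}) made this precise through $D(n,m,t,h)$, the largest sum of pairwise distances of $m$ distinct binary words of length $n$ that lie within distance $t$ of two centers at distance $h$. Their main theorem~\cite[Theorem~3]{WYZ} concerns a code of minimum distance $d$ with $t\geq\lceil d/2\rceil$ and $n\geq m(t-\lceil d/2\rceil)+d$. It says that $m$ distinct reads determine $\x$ once their distance sum exceeds $D(n,m,t,2\lceil d/2\rceil)$.

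The content of the theorem is that one threshold excludes a competing codeword at every distance $h\geq d$. The only earlier proof we know is that of~\cite{WYZ}. It bounds $D(n,m,t,h)$ from above, constructs and evaluates a matching example, and then compares the resulting formulas at $h$, $h+1$, and $h+2$, according to the parity of $h$.

In this paper, we move the reads themselves from one intersection of balls into the other. Our contributions are the following.
\begin{itemize}
\item We give a short, self-contained proof of the theorem under its original hypotheses. A single overwriting operation handles every $h\geq d$, odd or even. No formula for $D$ and no monotonicity lemma is used.
\item We show that the length assumption is needed only to make the overwritten words distinct. If repetitions are admitted in the definition of the threshold, then overwriting is the whole proof, for every $n\geq2\lceil d/2\rceil$. If they are not, an example shows that the assumption cannot simply be deleted.
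\item The proof includes two boundary cases in which the argument of~\cite{WYZ} needs a supplement (Remark~\ref{rem:boundary}).
\end{itemize}

Several ingredients come from earlier work. Counting a distance sum by columns is Plotkin's argument~\cite{Plo}. Inequality~(\ref{eq:outside}) below underlies Levenshtein's formula for the intersection of two balls~\cite{Lev} and is also used in~\cite{WYZ}. Our two operations are modeled on the extremal example in~\cite[Theorem~2]{WYZ}, which has complementary prefixes and disjointly supported suffixes, and moving a one to a lighter column is a standard exchange (compare~\cite[Lemma~4]{WYZ}). What we add is to impose such prefixes on the given reads, and to choose them alternating, so that the same words fit both pairs of centers. Among other related works, two distant reads are used for list reconstruction in~\cite{JLL} and for the reconstruction of Reed--Solomon codes in~\cite{SCKY}. A different condition on the reads, for channels that cause exactly $t$ errors, is given in~\cite{PYRW}.

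Section~\ref{sec:pre} fixes the notation and states the theorem, and Section~\ref{sec:proof} proves it. Section~\ref{sec:dis}, on which the proof does not depend, discusses the explicit threshold and the length assumption. Section~\ref{sec:concl} closes with two questions.

\section{Preliminaries and Basic Results}\label{sec:pre}

Write $\Sigma_2^n=\{0,1\}^n$, $d_H$ for the Hamming distance, and $B_t(\x)$ for the set of words within distance $t$ of $\x$. The weight of a word is its number of ones. Throughout, $n,m,t,d$ are positive integers with $m\geq2$ and $t\geq\lceil d/2\rceil$, and
$$s\triangleq\lceil d/2\rceil,\qquad r\triangleq t-s.$$
For a list $Z=(\z_1,\dots,\z_m)$ of words, possibly with repetitions, its \emph{distance sum} is
$$S(Z)\triangleq\sum_{1\leq i<j\leq m}d_H(\z_i,\z_j).$$
A codeword $\x\in\C$ is \emph{uniquely reconstructed} by $Z$ if it is the only codeword whose radius-$t$ ball contains all the words of $Z$.

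A translation and a permutation of coordinates take any two words at distance $h$ to $0^n$ and $1^h0^{n-h}$, and preserve all distances. Hence it is enough to consider the intersections
$$I_h\triangleq B_t(0^n)\cap B_t(1^h0^{n-h}),\qquad 1\leq h\leq n.$$

\begin{definition}[\cite{WYZ}]
$D(n,m,t,h)$ is the maximum of $S(Z)$ over all lists $Z$ of $m$ distinct words of $I_h$.
\end{definition}

A statement involving $D(n,m,t,h)$ presupposes that this maximum exists, that is, $h\leq n$ and $|I_h|\geq m$. The theorem to be proved is the following.

\begin{theorem}[{\cite[Theorem~3]{WYZ}}]\label{thm:main}
Let $\C\subseteq\Sigma_2^n$ have minimum distance $d$, where $n\geq mr+d$, and let $\x\in\C$. If a list $Z$ of $m$ distinct words of $B_t(\x)$ satisfies
$$S(Z)\geq D(n,m,t,2s)+1,$$
then $\x$ is uniquely reconstructed by $Z$.
\end{theorem}

View a list as a matrix with $m$ rows, and call a column \emph{balanced} if it has $\lfloor m/2\rfloor$ or $\lceil m/2\rceil$ ones. To \emph{overwrite} the first $\ell$ coordinates is to replace the first $\ell$ bits of $\z_i$ by
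$$0101\cdots\ \text{ for odd } i,\qquad 1010\cdots\ \text{ for even } i.$$

\begin{lemma}\label{lem:column}
Replacing columns by balanced columns does not decrease $S$. In particular, overwriting does not decrease $S$.
\end{lemma}
\begin{IEEEproof}
A column with $c$ ones contributes $c(m-c)$ to $S$. This takes its largest value, $\lfloor m^2/4\rfloor$, when the column is balanced. Every overwritten column is balanced.
\end{IEEEproof}

\section{Proof of the Reconstruction Condition}\label{sec:proof}

In this section $n\geq2s$, as the existence of $D(n,m,t,2s)$ requires. The first $2s$ bits of a word form its \emph{head}, and the others its \emph{tail}. A word is \emph{central} if its head has weight exactly $s$ and its tail has weight at most $r$. Such a word is within distance $s+r=t$ of both $0^n$ and $1^{2s}0^{n-2s}$, so it belongs to $I_{2s}$.

\subsection{Overwriting the reads}

The next lemma is the key step. It rests on the fact that, in an alternating word, every prefix of even length is half ones.

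\begin{lemma}\label{lem:overwrite}
Let $d\leq h\leq n$. For every list $Z$ of $m$ words of $I_h$, there is a list $Z'$ of $m$ central words with $S(Z)\leq S(Z')$.
\end{lemma}
\begin{IEEEproof}
On the first $h$ coordinates, any word differs from $0^h$ or from $1^h$ in at least $\lceil h/2\rceil$ places. Hence the number $b$ of ones that a word of $I_h$ has after coordinate $h$ satisfies
\begin{equation}\label{eq:outside}
b\leq t-\lceil h/2\rceil.
\end{equation}
Obtain $Z'$ by overwriting the first $\ell=\max\{h,2s\}$ coordinates of $Z$. Then $S(Z)\leq S(Z')$ by Lemma~\ref{lem:column}. Since $\ell\leq2\lceil h/2\rceil$, each new prefix has at most $\lceil h/2\rceil$ ones, so by~(\ref{eq:outside}) each new word has at most $t$ ones. Exactly $s$ of them lie in the head, so the word is central.
\end{IEEEproof}

\begin{example}
Let $n=5$, $m=3$, $t=d=2$, and $h=4$. Overwriting gives
$$\begin{matrix}11000\\10100\\00110\end{matrix}\quad\longrightarrow\quad\begin{matrix}01010\\10100\\01010\end{matrix}$$
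and both lists have distance sum $8$. The left one lies in $I_4$ but not in $I_2$. The right one lies in $I_2$, but it repeats a word.
\end{example}

\subsection{Removing repeated words}

It remains only to restore the distinctness that the definition of $D$ asks for.

\begin{lemma}\label{lem:distinct}
If $n\geq mr+d$, then every list $Z'$ of $m$ central words satisfies $S(Z')\leq D(n,m,t,2s)$.
\end{lemma}
\begin{IEEEproof}
We may assume that $Z'$ maximizes $S$ among such lists. It suffices to make its words distinct, keeping them central and not decreasing $S$.

Let $r\geq1$. Suppose that three words have the same tail. Then the ones of all the tails occupy at most $(m-2)r\leq mr-2$ columns, out of $n-2s\geq mr-1$, so some tail column is zero. In one of the three words, move a one of the tail to that column, or just write a one there if the tail is zero. The word stays central, none of its distances to the others decreases, and its distances to the other two of the three increase. This contradicts maximality, so each tail occurs at most twice. Reorder the list so that equal tails are adjacent, and overwrite the heads. Adjacent words now have different heads, so all the words are distinct, and Lemma~\ref{lem:column} applies.

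Let $r=0$. Then all the tails are zero, and $I_{2s}$ is exactly the set of central words. It has at least $m$ elements and splits into pairs with complementary heads. Replace $Z'$ by $\lfloor m/2\rfloor$ of these pairs, with one further word if $m$ is odd. Every head column is balanced, so Lemma~\ref{lem:column} applies again.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Suppose that the reads also lie in $B_t(\y)$ for a codeword $\y\neq\x$. We may assume that they lie in $I_h$, where $h=d_H(\x,\y)\geq d$. Lemmas~\ref{lem:overwrite} and~\ref{lem:distinct} give
$$S(Z)\leq S(Z')\leq D(n,m,t,2s),$$
contrary to the hypothesis.
\end{IEEEproof}

\section{Further Discussions on the Threshold}\label{sec:dis}

\subsection{Repeated reads and the length assumption}

Let $D^*(n,m,t,h)$ be the maximum of $S(Z)$ over all lists of $m$ words of $I_h$, with repetitions allowed. For this threshold Lemma~\ref{lem:distinct} is unnecessary.

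\begin{theorem}\label{thm:repeat}
Let $\C\subseteq\Sigma_2^n$ have minimum distance $d$, let $\x\in\C$, and let $Z$ be a list of $m$ words of $B_t(\x)$, not necessarily distinct. Then $\x$ is uniquely reconstructed by $Z$ if either
\begin{enumerate}
\item[(a)] $n\geq2s$ and $S(Z)>D^*(n,m,t,2s)$, or
\item[(b)] $S(Z)>2s\lfloor m^2/4\rfloor+m(m-1)r$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
In case (b) we may also assume $n\geq2s$, by appending a zero to all codewords and reads. If a second codeword is consistent with $Z$, then Lemma~\ref{lem:overwrite} gives a list $Z'$ of central words with $S(Z)\leq S(Z')$. This contradicts (a), because $Z'$ lies in $I_{2s}$. It contradicts (b), because each of the $2s$ head columns contributes at most $\lfloor m^2/4\rfloor$, and each of the $\binom m2$ pairs of tails at most $2r$.
\end{IEEEproof}

Part (b) is the numerical condition used in~\cite{WYZ}, and it also follows from the estimates there. It applies even when $D(n,m,t,2s)$ does not exist. Repeated reads are discussed in~\cite[Section~IV-C]{WYZ}. The next example shows that for short lengths one must distinguish $D$ from $D^*$.

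\begin{example}\label{ex:short}
Let $\C=\{0000,1100,1111\}$, so that $n=4$ and $d=2$, and let $t=2$ and $m=6$. The six words of weight two have distance sum $36$, and they are consistent with both $0000$ and $1111$. On the other hand, $I_2$ consists of
$$0000,\,1100,\,1000,\,0100,\,1010,\,1001,\,0110,\,0101.$$
Each of the last two columns has only two ones, so $D(4,6,2,2)\leq9+9+8+8=34$. Thus Theorem~\ref{thm:main} becomes false if its length assumption is deleted.
\end{example}

\subsection{Exact value of $D(n,m,t,d)$ when $n\geq mr+d$}

For completeness we also prove the formula that our argument bypasses. This proof is a condensed form of the one in~\cite{WYZ}, with distinctness supplied for $r=0$.

\begin{theorem}[{\cite[Theorem~2]{WYZ}}]\label{thm:value}
If $n\geq mr+d$ and $D(n,m,t,d)$ exists, then
$$D(n,m,t,d)=d\lfloor m^2/4\rfloor+m(m-1)r.$$
\end{theorem}
\begin{IEEEproof}
Each of the first $d$ columns contributes at most $\lfloor m^2/4\rfloor$. By~(\ref{eq:outside}), which holds for every $h\leq n$, two words of $I_d$ differ in at most $2r$ of the other coordinates. This gives the upper bound.

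For equality, take $m$ prefixes of length $d$ and weight $\lfloor d/2\rfloor$ or $\lceil d/2\rceil$, in complementary pairs apart from one if $m$ is odd. Append suffixes of weight $r$ with disjoint supports. The resulting words lie in $I_d$ and attain both estimates. They are distinct if $r\geq1$. If $r=0$, there are exactly $|I_d|\geq m$ possible prefixes, so these can be chosen distinct.
\end{IEEEproof}

\begin{remark}\label{rem:boundary}
Deducing Theorem~\ref{thm:main} from this formula requires care in two cases. First, if $r=0$ and $m\geq3$, the extremal example of~\cite{WYZ} contains only two different words. Second, if $d$ is odd and $n=mr+d$, then $D(n,m,t,d+1)$ is outside the range of the formula. For instance, $(n,m,t,d)=(4,3,2,1)$ is allowed in Theorem~\ref{thm:main}, and the formula would give $D(4,3,2,2)=10$, whereas three words of length four have distance sum at most $8$. Lemma~\ref{lem:distinct} covers both cases.
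\end{remark}

\section{Conclusion}\label{sec:concl}

We have proved the distance-sum condition of Wang, Yaakobi, and Zhang under its original hypotheses, without computing its threshold. Overwriting carries the reads from $I_h$ into $I_{2s}$ for every $h\geq d$, and the assumption $n\geq mr+d$ leaves room to make them distinct. Two questions remain.
\begin{itemize}
\item For exactly which parameters with $n<mr+d$ does Theorem~\ref{thm:main} hold? By Theorem~\ref{thm:repeat} it holds whenever $D(n,m,t,2s)=D^*(n,m,t,2s)$, and by Example~\ref{ex:short} it sometimes fails.
\item Is there a similar overwriting argument over larger alphabets, where a read may differ from both centers at a coordinate on which they disagree?
\end{itemize}

\end{document}
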